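\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\qed\medskip}
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathrm P}
\newcommand{\e}{\varepsilon}
\newcommand{\var}{\mathrm{var}}
\newcommand{\bes}{\mathrm{bes}}

\title{How close to a Hilbert space can a space containing the Brownian paths be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steinwart has shown that no reproducing kernel Hilbert space (RKHS) contains the paths of the Wiener process. We determine how far this extends to Banach spaces. Let $D_n(E)$ be the largest Banach--Mazur distance of an $n$-dimensional subspace of $E$ from Euclidean space. If a Banach space $E$ of functions on $[0,1]$ has continuous point evaluations and contains the Brownian paths with positive probability, then
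\[
\limsup_{n\to\infty}\frac{D_n(E)}{\ln n\,\sqrt{\ln\ln n/\ln\ln\ln n}}\geq 1 .
\]
For every $\e>0$ we construct such a space for which the left-hand side is at most $1+\e$. The same rate and the same constant are optimal for every centered Gaussian process on a bounded open subset of $\R^d$ whose RKHS consists of continuous functions and agrees with the Sobolev space $H^d$ up to finitely many dimensions.
\end{abstract}

\textbf{Mathematical Subject Classification (2020).} Primary 60G15, 60G17; Secondary 46B07, 46E22.

\section{Introduction}

Let $X:=(X_t)_{t\in T}$ be a centered Gaussian process with RKHS $H_X$, and let $E$ be a Banach space of functions (BSF) on $T$, by which we always mean that the point evaluations are continuous. For a \emph{given} $E$ it is well understood when a version of $X$ has its paths in $E$. If $E$ is an RKHS, the work of Driscoll \cite{Dr} and Luki\'c and Beder \cite{LB} shows that this happens exactly when $H_X\subset E$ with a Hilbert--Schmidt embedding. Karvonen and S{\o}rensen \cite{KS} recently extended this criterion to separable BSFs, where $\gamma$-radonifying embeddings take over this role.

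Steinwart \cite{St} asked whether a suitable RKHS \emph{exists}. For processes of Sobolev type he obtained the following answer \cite[Theorem 4.1]{St}, whose terminology is explained in Section \ref{sec:prelims}.

\begin{theorem}\label{thm:st}
Let $T\subset\R^d$ be a bounded measurable set that contains a ball. Suppose that $H_X$ consists of continuous functions and is essentially equivalent to $H^s(T)$, where $s>d/2$. Then some RKHS contains almost all paths of some version of $X$ if and only if $s>d$.
\end{theorem}

The Wiener process has $s=d=1$, so it lies exactly on the border, and the series that rules out an RKHS diverges only logarithmically. On the other hand, its paths lie in the Sobolev spaces $W^{\alpha,p}(0,1)$ with $1/p<\alpha<1/2$, and here $p$ may be arbitrarily close to $2$. This raises the question of how much Hilbert space geometry has to be given up. We use the standard measure from the local theory of Banach spaces.

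\begin{definition}
For a normed space $E$, let $D_n(E)$ be the smallest $D\geq1$ such that every subspace of dimension at most $n$ carries a Euclidean norm $q$ with $\|\cdot\|_E\leq q\leq D\|\cdot\|_E$.
\end{definition}

A Banach space is isomorphic to a Hilbert space if and only if $D_n(E)$ is bounded. For the Wiener process, Theorem \ref{thm:st} thus says that $D_n(E)\to\infty$ for every BSF $E$ containing the paths, but it gives no rate. The spaces $W^{\alpha,p}(0,1)$ have $D_n$ of order $n^{1/2-1/p}$.

The main goal of this paper is to find the optimal growth. We write
\begin{equation}\label{eq:Phi}
\Phi(n):=\ln n\,\sqrt{\frac{\ln\ln n}{\ln\ln\ln n}}\,,\qquad n\geq \exp(\mathrm e^{\mathrm e}),
\end{equation}
and show that every process in Theorem \ref{thm:st} with $s=d$ satisfies
\begin{equation}\label{eq:main}
\inf_E\ \limsup_{n\to\infty}\frac{D_n(E)}{\Phi(n)}=1 .
\end{equation}
The infimum runs over all BSFs that contain almost all paths of a version of $X$. Neither the rate nor the constant depends on the process or on $d$. The lower bound needs no separability of $E$ and no boundedness or measurability of its elements.

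To our knowledge, rates of this kind have not been studied before. The closest works are \cite{St,KS} and \cite{ScSt}, where type and cotype are used to exclude RKHSs between two given BSFs. Our lower bound starts from Steinwart's factorization into two Hilbert--Schmidt operators, which we apply on finite dimensional subspaces. This gives the factor $\ln n$. The other two logarithms and the constant come from an iteration over scales. The construction uses two known devices, namely the variation spaces of Pisier and Xu \cite{PX} and an implicitly defined norm of Schlumprecht's type \cite{Sch,ADKM}.

Section \ref{sec:prelims} fixes the notation. Section \ref{sec:general} presents lower bounds for general Gaussian processes, and Section \ref{sec:sobol} contains \eqref{eq:main} together with a coarser result for $s<d$. Examples follow in Section \ref{sec:examples}, and all proofs are given in Section \ref{sec:proofs}.

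\section{Preliminaries}\label{sec:prelims}

All spaces are real, and all processes are defined on a complete probability space $(\Omega,\mathcal A,\P)$. We write $\P^*$ for the outer probability and $Y_\bullet$ for the path of a process $Y$. The letters $g_1,g_2,\dots$ denote independent standard normal variables, and $C$ denotes constants that may change from line to line. The function $\Phi$ in \eqref{eq:Phi} is increasing, and $\Phi(an)/\Phi(n)\to1$ for every $a>0$.

A function $b:T\to[0,\infty)$ is an \emph{envelope} of a BSF $E$ if $|f(t)|\leq b(t)\|f\|_E$ for all $f\in E$ and $t\in T$. Given a measure $\nu$ on $T$, we write $I_{X,\nu}:H_X\to L_2(\nu)$ for the map that sends a function to its equivalence class, whenever this is defined. The singular numbers of a compact operator $I$ are denoted by $s_1(I)\geq s_2(I)\geq\dots$.

For $T\subset\R^d$ and $s>d/2$, the RKHS $H^s(T)$ consists of the restrictions of the functions in the Sobolev space $H^s(\R^d)$ and carries the quotient norm. As in \cite{St}, two RKHSs $H_1,H_2$ on $T$ are \emph{essentially equivalent} if $H_1+F_1=H_2+F_2$ as sets for some finite dimensional function spaces $F_1,F_2$. Then $H_1$ and $H_2$ embed continuously into this sum with finite codimension, so both are closed in it. Consequently, $H_1\cap H_2$ is closed and of finite codimension in both spaces, and the two norms are equivalent on it.

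\begin{definition}
A centered Gaussian process $X$ on $T\subset\R^d$ is \emph{of Sobolev type} $s>d/2$ if $T$ is bounded, measurable, and has non-empty interior, and $H_X$ consists of continuous functions and is essentially equivalent to $H^s(T)$.
\end{definition}

\section{General Results}\label{sec:general}

The main tool of \cite{St} states that $I_{X,\nu}$ is nuclear if the paths lie in an RKHS with a square integrable envelope. Our first result extends this to all BSFs.

\begin{theorem}\label{thm:general}
Let $X$ be a centered Gaussian process on $T$, let $E$ be a BSF on $T$, and let $Y$ be a version of $X$ with $\P^*(\{Y_\bullet\in E\})>0$. Let $(T,\mathcal B,\nu)$ be a measure space such that $H_X$ consists of measurable functions and $E$ has a measurable, square integrable envelope. Then $I_{X,\nu}$ is well-defined and compact, and the following statements hold:
\begin{enumerate}
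\item There is a constant $C$ with $\sum_{i=1}^n s_i(I_{X,\nu})\leq C\,D_n(E)$ for all $n\geq1$.
\item If $\inf_{n\geq1}n\,s_n(I_{X,\nu})>0$, then $\limsup_{n\to\infty}D_n(E)/\Phi(n)\geq1$.
\end{enumerate}
\end{theorem}

For an RKHS we have $D_n(E)=1$, and \emph{i)} reduces to \cite[Theorem 3.2]{St}. In the situation of \emph{ii)}, part \emph{i)} only gives $D_n(E)\geq c\ln n$, with a constant that depends on $X$, $E$, and $\nu$. The proof of \emph{ii)} shows that if $\limsup D_n(E)/\Phi(n)<1$, then a certain lower bound for Gaussian averages reproduces itself with a better constant. Since this step can be repeated indefinitely, the initial constant does not matter.

\section{Results for RKHSs of Sobolev Type}\label{sec:sobol}

Our main result shows that both parts of Theorem \ref{thm:general} are optimal. It also removes the assumption on the envelope for processes of Sobolev type.

\begin{theorem}\label{thm:main}
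Let $X$ be a centered Gaussian process on $T\subset\R^d$ of Sobolev type $s=d$. Then the following statements hold:
\begin{enumerate}
\item If $E$ is a BSF on $T$ and $Y$ is a version of $X$ with $\P^*(\{Y_\bullet\in E\})>0$, then
\[
\inf_{n\geq2}\frac{D_n(E)}{\ln n}>0\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{D_n(E)}{\Phi(n)}\geq1 .
\]
\item For every $\e>0$ there are a separable BSF $E$ of continuous functions on $T$ and a version $Y$ of $X$ with $\P(\{Y_\bullet\in E\})=1$ and
\[
\limsup_{n\to\infty}\frac{D_n(E)}{\Phi(n)}\leq1+\e .
\]
\item For every positive sequence $w_n\to\infty$ there are a separable BSF $E$ of continuous functions on $T$ and a version $Y$ of $X$ with $\P(\{Y_\bullet\in E\})=1$ and
\[
\liminf_{n\to\infty}\frac{D_n(E)}{w_n\ln n}=0 .
\]
\end{enumerate}
\end{theorem}

Thus $\ln n$ is the best lower bound that holds in all large dimensions, and $\Phi(n)$ is the best one that holds in infinitely many dimensions. We do not know whether $\e=0$ is possible in \emph{ii)}.

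Below the critical smoothness the growth is polynomial. Here we only determine the exponent, and classical Besov spaces suffice for the upper bound.

\begin{theorem}\label{thm:sub}
Let $X$ be a centered Gaussian process on $T\subset\R^d$ of Sobolev type $s\in(d/2,d)$. If $E$ is a BSF and $Y$ is a version of $X$ with $\P^*(\{Y_\bullet\in E\})>0$, then $D_n(E)\geq c\,n^{1-s/d}$ for some $c>0$ and all $n$. Conversely, for every $\e>0$ there are a separable BSF $E$ and a version $Y$ with $\P(\{Y_\bullet\in E\})=1$ and $D_n(E)\leq C\,n^{1-s/d+\e}$ for all $n$.
\end{theorem}

\section{Some Concrete Examples}\label{sec:examples}

We begin with the processes of \cite[Examples 5.1--5.3]{St}.

\begin{example}\label{ex:wiener}
Let $X$ be the Wiener process, the Brownian bridge, or the stationary Ornstein--Uhlenbeck process on $[0,1]$, with continuous paths. Every BSF $E$ with $\P^*(\{X_\bullet\in E\})>0$ satisfies $\limsup D_n(E)/\Phi(n)\geq1$. For every $\e>0$ there is a separable BSF $E\subset C([0,1])$ with $\P(\{X_\bullet\in E\})=1$ and $\limsup D_n(E)/\Phi(n)\leq1+\e$.
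\end{example}

In the Mat\'ern family all three regimes occur in every dimension.

\begin{example}\label{ex:matern}
Let $X$ be a centered Gaussian process on a non-empty bounded open set $T\subset\R^d$ with a Mat\'ern covariance of order $\alpha>0$. For $\alpha>d/2$ a version has its paths in an RKHS. For $\alpha=d/2$ the identity \eqref{eq:main} holds. For $\alpha<d/2$ the optimal exponent in Theorem \ref{thm:sub} is $1/2-\alpha/d$.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Distances to Euclidean Spaces}

For a normed space $F$ and $x=(x_1,\dots,x_n)\in F^n$ we write $\|x\|_F^2:=\sum_i\|x_i\|_F^2$. A real $n\times n$ matrix $A$ acts on $F^n$ by $(Ax)_i:=\sum_ja_{ij}x_j$. We call $A$ a \emph{contraction} if its norm on $\ell_2^n$ is at most one. Let $\kappa_n(F)$ be the smallest $\kappa\geq1$ such that $\|Ax\|_F\leq\kappa\|x\|_F$ for all $x\in F^n$ and all contractions $A$.

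Hilbert spaces have $\kappa_n=1$. It is immediate that $\kappa_n$ does not increase when we pass to a subspace, a quotient, or the completion. A common bound for $\kappa_n$ is also preserved when squares of norms are summed or integrated. For $p\geq2$ we have
\begin{equation}\label{eq:Lp}
\kappa_n(L_p)\leq n^{1/2-1/p},
\end{equation}
because $n^{1/p-1/2}\|x\|_{L_p}\leq\|(\sum_ix_i^2)^{1/2}\|_{L_p}\leq\|x\|_{L_p}$ and contractions do not increase the middle term.

It is known that $\kappa_n$ and $D_n$ agree up to a constant factor, see \cite{TJ}. Since we are interested in exact constants, we need the following variant.

\begin{lemma}\label{lem:kappa}
Let $F$ be a normed space, $\e\in(0,1)$, and $m:=\lceil(n+1)/\e^2\rceil$. Then
\[
\kappa_n(F)\leq D_n(F)\leq\Bigl(\frac{1+\e}{1-\e}\Bigr)^2\kappa_m(F).
\]
In particular, $D_n(F)\leq9\kappa_{8n}(F)$ and $\limsup D_n(F)/\Phi(n)=\limsup\kappa_n(F)/\Phi(n)$.
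\end{lemma}

\begin{proofof}{Lemma \ref{lem:kappa}}
The first inequality is clear. For the second we use two known results. First, every finite dimensional normed space $U$ satisfies $D_{\dim U}(U)=\sup_N\kappa_N(U)$, see \cite[Theorem 2.4]{Pi}. Second, by \cite{BSS}, in the form of \cite[Theorem 2.1]{Na}, for $v_1,\dots,v_N\in\R^{n+1}$ there are weights $\sigma_i\geq0$, at most $m$ of them non-zero, such that
\[
(1-\e)^2\sum_i\langle v_i,u\rangle^2\leq\sum_i\sigma_i\langle v_i,u\rangle^2\leq(1+\e)^2\sum_i\langle v_i,u\rangle^2,\qquad u\in\R^{n+1}.
\]

Let $U\subset F$ have dimension at most $n$, let $x\in U^N$, and let $y:=Ax$ for a contraction $A$. Apply the second result to the vectors $(x_i,\|x_i\|)\in U\times\R$. Let $x'\in U^m$ list the vectors $\sqrt{\sigma_i}\,x_i$ with $\sigma_i\neq0$, padded with zeros, and obtain $y'$ from $y$ in the same way. The last coordinate gives $\|x'\|\leq(1+\e)\|x\|$ and $\|y'\|\geq(1-\e)\|y\|$. With $\theta:=(1+\e)/(1-\e)$, the other coordinates give
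\[
\sum_i\varphi(y_i')^2\leq\theta^2\sum_i\varphi(x_i')^2,\qquad\varphi\in U^*.
\]
Hence the map $(\varphi(x'_i))_i\mapsto(\varphi(y'_i))_i$ extends to an $m\times m$ matrix $A'$ of norm at most $\theta$, and $y'=A'x'$. Therefore $(1-\e)\|y\|\leq\theta\kappa_m(F)(1+\e)\|x\|$, as required.
\end{proofof}

We also note that independent, symmetric random vectors $\zeta_1,\dots,\zeta_n$ in a finite dimensional subspace of $F$ satisfy
\begin{equation}\label{eq:cotype}
\sum_{i=1}^n\E\|\zeta_i\|^2\leq D_n(F)^2\,\E\Bigl\|\sum_{i=1}^n\zeta_i\Bigr\|^2 .
\end{equation}
To see this, insert independent random signs, condition on the $\zeta_i$, and use a Euclidean norm on their span.

\subsection{Proofs of the Lower Bounds}

We first transfer the norm of $E$ to $H_X$. Only finitely many coordinates are used at a time, so no measurability problems arise.

\begin{lemma}\label{lem:norm}
Let $E$ be a BSF and $Y$ be a version of a centered Gaussian process $X$ with $\P^*(\{Y_\bullet\in E\})>0$. Then there are a norm $\|\cdot\|_F$ on $F:=H_X$ and an $M<\infty$ such that $\kappa_n(F)\leq\kappa_n(E)$ for all $n$, $|h(t)|\leq\|\delta_t\|_{E^*}\|h\|_F$ for all $h\in H_X$ and $t\in T$, and
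\begin{equation}\label{eq:M}
\E\Bigl\|\sum_ig_ih_i\Bigr\|_F^2\leq M\qquad\text{for all finite orthonormal systems $(h_i)$ in $H_X$.}
\end{equation}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:norm}}
There are $R,\delta>0$ such that $Y_\bullet$ lies in the ball of radius $R$ of $E$ with outer probability at least $\delta$. For finite $S\subset T$ we equip $E_{|S}\subset\R^S$ with the quotient norm $\|\cdot\|_S$. The vector $X_S:=(X_t)_{t\in S}$ then lies in the closed ball of radius $R$ of $E_{|S}$ with probability at least $\delta$. Its law is equivalent to the Lebesgue measure on the subspace $(H_X)_{|S}$, and hence $(H_X)_{|S}\subset E_{|S}$.

In law we have $\|X_S\|_S=q(g)$, where $g$ is a standard Gaussian vector and $q$ is a seminorm. Let $\sigma$ be the Lipschitz constant of $q$. By the Hahn--Banach theorem, $q\geq\sigma|\langle\cdot,u\rangle|$ for some unit vector $u$. Thus $\delta\leq\P(\sigma|g_1|\leq R)$, which gives $\sigma\leq R/\delta$. The Gaussian Poincar\'e inequality yields
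\[
\delta\,(\E q(g)-R)_+^2\leq\operatorname{Var}q(g)\leq\sigma^2 .
\]
So $\E\|X_S\|_S^2\leq M$ for some $M$ that depends only on $R$ and $\delta$. If $(h_i)$ is a finite orthonormal system, the covariance of $\sum_ig_i(h_i)_{|S}$ is dominated by that of $X_S$. Jensen's inequality therefore gives $\E\|\sum_ig_i(h_i)_{|S}\|_S^2\leq M$.

Now put $\|h\|_F:=\sup_S\|h_{|S}\|_S$. The last estimate shows $\|h\|_F^2\leq M\|h\|_{H_X}^2$. The seminorms increase with $S$, so by Dini's theorem they converge uniformly on the unit sphere of every finite dimensional subspace. This proves \eqref{eq:M}. The bound $\kappa_n(E_{|S})\leq\kappa_n(E)$ also passes to the limit, and $S=\{t\}$ gives the estimate for $|h(t)|$.
\end{proofof}

\begin{proposition}\label{prop:lower}
In the situation of Lemma \ref{lem:norm}, let $(T,\mathcal B,\nu)$ be a measure space such that $H_X$ consists of measurable functions. Suppose that there is a $b\in L_2(\nu)$ such that, for all $t$ outside a null set, $|h(t)|\leq b(t)\|h\|_F$ for all $h\in H_X$. Then all conclusions of Theorem \ref{thm:general} hold.
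\end{proposition}

\begin{proofof}{Proposition \ref{prop:lower}}
By \eqref{eq:M}, finite orthonormal systems satisfy $\sum_i\|h_i\|_{L_2(\nu)}^2\leq M\|b\|_{L_2(\nu)}^2$. So $I_{X,\nu}$ is well-defined and Hilbert--Schmidt. Let $s_i$ be its non-zero singular numbers and $(h_i)\subset H_X$ be corresponding orthonormal singular vectors. For a finite set $B$ of indices we put
\[
\gamma(B):=\E\Bigl\|\sum_{i\in B}g_ih_i\Bigr\|_F^2\leq M .
\]
Choose a Euclidean norm $q$ on $U:=\operatorname{span}\{h_i:i\in B\}$ with $\|\cdot\|_F\leq q\leq D_{|B|}(F)\|\cdot\|_F$, and factor the restriction of $I_{X,\nu}$ as
\[
(U,\|\cdot\|_{H_X})\longrightarrow(U,q)\longrightarrow L_2(\nu).
\]
The squared Hilbert--Schmidt norm of the first factor is $\E\,q(\sum_{i\in B}g_ih_i)^2\leq D_{|B|}(F)^2\gamma(B)$. That of the second factor is at most $\|b\|^2_{L_2(\nu)}$, since a $q$-orthonormal basis $(e_l)$ satisfies $\sum_le_l(t)^2\leq b(t)^2$ almost everywhere. The nuclear norm of a product is at most the product of the Hilbert--Schmidt norms, and so
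\begin{equation}\label{eq:block}
\sum_{i\in B}s_i\leq\|b\|_{L_2(\nu)}\,D_{|B|}(F)\,\gamma(B)^{1/2}.
\end{equation}

\emph{i).} By \eqref{eq:block} and Lemmas \ref{lem:kappa} and \ref{lem:norm} we have $\sum_{i\leq n}s_i\leq CD_{8n}(E)$. Since $\sum_{i\leq16n}s_i\leq16\sum_{i\leq n}s_i$, the assertion follows.

\emph{ii).} Suppose that the assertion is false. By the same lemmas there is a $c\in(0,1)$ with $D_n(F)\leq c\,\Phi(n)$ for all large $n$. Consider the disjoint sets $B_k:=\{i:2^{2^{k-1}}<i\leq2^{2^k}\}$. Our assumption gives $\sum_{i\in B_k}s_i\geq2^k/C$, and for large $k$ we have $\Phi(2^{2^k})^2\leq C4^kk/\ln k$. Hence \eqref{eq:block} provides $a>0$ and $k_0\geq2$ with
\begin{equation}\label{eq:profile}
\gamma(B_k)\geq a\,\frac{\ln k}{k},\qquad k\geq k_0 .
\end{equation}

Since $c<1$, we can choose $\tau>0$ and $\lambda$ with
\[
1<\lambda<\frac{1-\mathrm e^{-2\tau}}{2\tau c^2}.
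\]
Put $n_m:=\lfloor\exp(\mathrm e^{\tau m})\rfloor$. As $m\to\infty$ we have
\[
\sum_{n_{m-1}<k\leq n_m}\frac{\ln k}{k}=\frac{1-\mathrm e^{-2\tau}}2\,\mathrm e^{2\tau m}+O(1),\qquad
\Phi(n_m)^2=(1+o(1))\,\mathrm e^{2\tau m}\frac{\tau m}{\ln m}.
\]
After enlarging $k_0$, every $m\geq k_0$ therefore satisfies $n_{m-1}\geq k_0$ and
\begin{equation}\label{eq:renorm}
D_{n_m}(F)^{-2}\sum_{n_{m-1}<k\leq n_m}\frac{\ln k}{k}\geq\lambda\,\frac{\ln m}{m}.
\end{equation}

Now let $(B_k)_{k\geq k_0}$ be \emph{any} family of disjoint finite sets satisfying \eqref{eq:profile} for some $a>0$. The sets $B_m':=\bigcup_{n_{m-1}<k\leq n_m}B_k$, $m\geq k_0$, are again finite and disjoint. By \eqref{eq:cotype} and \eqref{eq:renorm},
\[
\gamma(B_m')\geq D_{n_m}(F)^{-2}\sum_{n_{m-1}<k\leq n_m}\gamma(B_k)\geq\lambda a\,\frac{\ln m}{m}.
\]
So the new family satisfies \eqref{eq:profile} with $\lambda a$ in place of $a$ and with the same $k_0$. After $r$ such steps we obtain $M\geq\lambda^ra\,(\ln k_0)/k_0$, which is impossible for large $r$.
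\end{proofof}

\begin{proofof}{Theorem \ref{thm:general}}
An envelope $b$ satisfies $\|\delta_t\|_{E^*}\leq b(t)$, so Lemma \ref{lem:norm} and Proposition \ref{prop:lower} apply.
\end{proofof}

\begin{proofof}{the lower bounds in Theorems \ref{thm:main} and \ref{thm:sub}}
As in \cite{St}, we localize with Baire's theorem. The sets $T_L:=\{t\in T:\|\delta_t\|_{E^*}\leq L\}$, $L\in\mathbb N$, cover $T$, so one of them is dense in an open ball $Q\subset T$. Since the functions in $H_X$ are continuous, Lemma \ref{lem:norm} gives $|h(t)|\leq L\|h\|_F$ for all $t\in Q$ and $h\in H_X$. Thus Proposition \ref{prop:lower} applies to the Lebesgue measure $\nu$ on $Q$ and $b:=L$.

The singular numbers of $H^s(Q)\to L_2(Q)$ are of exact order $n^{-s/d}$, see \cite[Section 3.3.4]{ET}. They equal those of $H^s(T)\to L_2(Q)$, because the restriction from $T$ to $Q$ is a quotient map. Passing to the subspace $H_X\cap H^s(T)$ shifts their index by at most its codimension. Hence $s_n(I_{X,\nu})\geq n^{-s/d}/C$ for all $n$, and the assertions follow from \emph{i)} and \emph{ii)} of Theorem \ref{thm:general}, as provided by Proposition \ref{prop:lower}.
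\end{proofof}

\subsection{Reduction to Trigonometric Polynomials}

For the upper bounds we may translate and dilate $T$ so that $T\subset[1/4,3/4]^d$. Then $H^s(T)$ is the set of restrictions of the periodic Sobolev space $H^s(\T^d)$, where $\T^d:=\R^d/\Z^d$.

Let $\mathcal P$ be the space of real trigonometric polynomials on $\T^d$. We put $\Lambda_1:=\{0\}$ and $\Lambda_j:=\{\xi\in\Z^d:2^{j-2}\leq|\xi|_\infty<2^{j-1}\}$ for $j\geq2$. The projection onto the frequencies in $\Lambda_j$ is denoted by $\Delta_j$. Nikol'skii's inequality states that
\begin{equation}\label{eq:nik}
\|\Delta_jh\|_\infty\leq C\,2^{jd/p}\|\Delta_jh\|_{L_p},\qquad p\geq2,
\end{equation}
where $C$ depends only on $d$. Let $G_j$ be independent standard Gaussian vectors in the finite dimensional Hilbert spaces $\Delta_jH^s(\T^d)$. The variance of $G_j(t)$ is $\sum_{\xi\in\Lambda_j}(1+|\xi|^2)^{-s}$, and so
\begin{equation}\label{eq:Gj}
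\E\|G_j\|_{L_p}^2\leq C\,(\E|g_1|^p)^{2/p}\,2^{j(d-2s)},\qquad 2\leq p<\infty .
\end{equation}
We call a norm on $\mathcal P$ \emph{$s$-admissible} if it dominates a positive multiple of the supremum norm and $\E\|\sum_{l<j\leq l'}G_j\|^2\to0$ as $l,l'\to\infty$.

\begin{lemma}\label{lem:transfer}
Let $X$ be of Sobolev type $s$, and let $\mathcal P$ carry an $s$-admissible norm. Then there are a separable BSF $E$ of continuous functions on $T$ and a version $Y$ of $X$ with $\P(\{Y_\bullet\in E\})=1$ and $\kappa_n(E)\leq\kappa_n(\mathcal P)$ for all $n$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:transfer}}
An operator $S$ from a Hilbert space into a Banach space is $\gamma$-radonifying if it is a limit of finite rank operators in the norm $\sup(\E\|\sum_ig_iSh_i\|^2)^{1/2}$, where $(h_i)$ runs over the finite orthonormal systems. This property is preserved under composition with bounded operators, see \cite[Chapter 9]{HNVW}.

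Let $\widehat{\mathcal P}$ be the completion of $\mathcal P$, and let $\iota:\widehat{\mathcal P}\to C(\T^d)$ be the continuous extension of the inclusion. By admissibility, the operators $\sum_{j\leq l}\Delta_j$ converge to a $\gamma$-radonifying operator $R:H^s(\T^d)\to\widehat{\mathcal P}$, and $\iota Rh=h$. Choose a finite dimensional subspace $F_0\subset H_X$ with $H_X\subset H^s(T)+F_0$. Let $E$ be the range of
\[
\pi:\widehat{\mathcal P}\oplus_2F_0\to\R^T,\qquad\pi(x,f):=(\iota x)_{|T}+f,
\]
with the quotient norm. Then $E$ is a separable BSF of continuous functions with $\kappa_n(E)\leq\kappa_n(\mathcal P)$.

The operator $S:=\pi\circ(R\oplus\mathrm{id})$ is $\gamma$-radonifying, and its range contains $H_X$. The map that sends $h\in H_X$ to its preimage in $(\ker S)^\perp$ has a closed graph and is thus bounded. Hence the inclusion $H_X\to E$ factors through $S$ and is $\gamma$-radonifying. For a separable BSF this implies that a version of $X$ has its paths in $E$, see \cite[Theorem 1.1]{KS}.
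\end{proofof}

\begin{proofof}{the upper bound in Theorem \ref{thm:sub}}
Choose $p\in(2,\infty)$ with $1-s/d<1/2-1/p<1-s/d+\e$, and put
\[
\|h\|^2:=\sum_jj^2\,2^{2jd/p}\|\Delta_jh\|_{L_p}^2 .
\]
Since $2d/p+d-2s<0$, this norm is $s$-admissible by \eqref{eq:nik} and \eqref{eq:Gj}. Now apply \eqref{eq:Lp} and Lemmas \ref{lem:transfer} and \ref{lem:kappa}.
\end{proofof}

\subsection{A Variation Norm}

The first ingredient for $s=d$ is a norm that controls the supremum and has $\kappa_n\leq C\ln n$. We begin on the line. Let $\mathcal S$ be the span of the functions $\mathbf 1_{[a,\infty)}$, $a\in\R$. For $f\in\mathcal S$ let $V_m(f)$ be the supremum of $\sum_{i=1}^m|f(b_i)-f(a_i)|$ over all families of $m$ disjoint intervals $(a_i,b_i]$, and put
\[
\|f\|_v^2:=\sum_{m\geq1}\bigl(V_m(f)/m\bigr)^2 .
\]
This is a version of the real interpolation norm between bounded variation and the supremum norm that was studied by Pisier and Xu \cite{PX}. Its closeness to a Hilbert norm is their discovery. We include a direct proof of the estimate we need.

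\begin{lemma}\label{lem:PX}
We have $\|f\|_\infty\leq\|f\|_v$, and $\|\sum_ic_i\mathbf 1_{I_i}\|_v^2\leq32\sum_ic_i^2$ for finitely many disjoint intervals $I_i=[a_i,b_i)$ with $b_i\leq\infty$. Moreover, $\kappa_n(\mathcal S,\|\cdot\|_v)\leq C\ln n$ for $n\geq2$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:PX}}
The first claim holds because $f$ vanishes near $-\infty$. We view $f\in\mathcal S^n$ as a function with values in Euclidean $\R^n$. For $\lambda>0$ let $N(f,\lambda)$ be the largest number of disjoint intervals $(a,b]$ with $|f(b)-f(a)|>\lambda$, and put
\[
J(f):=\int_0^\infty2\lambda N(f,\lambda)\,d\lambda .
\]
For scalar $f$ let $x_m:=\sup\{\lambda:N(f,\lambda)\geq m\}$, where $\sup\emptyset:=0$. Then $J(f)=\sum_mx_m^2$ and $mx_m\leq V_m(f)\leq x_1+\dots+x_m$. Hardy's inequality gives
\begin{equation}\label{eq:Jv}
J(f)\leq\|f\|_v^2\leq4J(f).
\end{equation}
If $f=\sum_ic_i\mathbf 1_{I_i}$, every interval with an increment larger than $\lambda$ contains an endpoint of some $I_i$ with $|c_i|>\lambda/2$. So $N(f,\lambda)\leq2\,\#\{i:|c_i|>\lambda/2\}$ and $J(f)\leq8\sum_ic_i^2$, which proves the second claim.

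Contractions satisfy $J(Af)\leq J(f)$. By \eqref{eq:Jv}, the last claim thus follows once we have shown, for $f\in\mathcal S^n$, that
\begin{equation}\label{eq:two}
J(f)\leq2\ln(2n)\sum_iJ(f_i)\qquad\text{and}\qquad\sum_iJ(f_i)\leq C\ln n\cdot J(f).
\end{equation}

For the first inequality, note that every $x\in\R^n$ with $|x|>\lambda$ satisfies
\[
\lambda^2\leq\sum_i\min\{x_i^2,\lambda^2\}\leq\frac{\lambda^2}2+\sum_i\int_{\lambda/\sqrt{2n}}^\lambda2\mu\,\mathbf 1_{\{|x_i|>\mu\}}\,d\mu .
\]
Summing over $N(f,\lambda)$ increments gives
\[
\lambda^2N(f,\lambda)\leq2\sum_i\int_{\lambda/\sqrt{2n}}^\lambda2\mu N(f_i,\mu)\,d\mu ,
\]
and it remains to multiply by $2/\lambda$ and integrate over $\lambda$.

For the second inequality put $N_l:=N(f,2^l)$, $l\in\Z$, so that $\sum_l4^lN_l\leq\frac43J(f)$. We define $f^l\in\mathcal S^n$ from left to right. It starts at $0$, and it is reset to the current value of $f$ whenever its distance from $f$ would exceed $2^l$. Then $|f-f^l|\leq2^l$, and $f^l$ has at most $N_l$ jumps. The difference $f^l-f^{l+1}$ has at most $2N_l$ jumps and is bounded by $3\cdot2^l$. The second claim, applied to each coordinate, therefore gives $\|f^l-f^{l+1}\|_v^2\leq C4^lN_l$.

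Let $L:=\lceil\log_4n\rceil$ and $r\in L\Z$, and put $u:=f^r-f^{r+2L}$. By the triangle and Cauchy--Schwarz inequalities,
\[
\sum_iJ(u_i)\leq\|u\|_v^2\leq CL\sum_{r\leq l<r+2L}4^lN_l .
\]
If $\lambda\geq2^{r+2}$, an increment of $f_i$ larger than $\lambda$ yields an increment of $f_i^r$ larger than $\lambda/2$. Among disjoint intervals, at most $N_{r+2L}$ contain a jump of $f^{r+2L}$. Hence $N(f_i,\lambda)\leq N_{r+2L}+N(u_i,\lambda/2)$. Using $n\leq4^L$, we obtain
\[
\sum_i\int_{2^{r+2}}^{2^{r+L+2}}2\lambda N(f_i,\lambda)\,d\lambda\leq16\cdot4^{r+2L}N_{r+2L}+CL\sum_{r\leq l<r+2L}4^lN_l .
\]
Summation over $r\in L\Z$ completes the proof of \eqref{eq:two}.
\end{proofof}

We carry this norm to $\T^d$ by averaging over shifted dyadic grids. For $h\in\mathcal P$ we write $\alpha_j(h):=2^{jd/2}\|\Delta_jh\|_{L_2}$.

\begin{lemma}\label{lem:var}
There are a norm $\|\cdot\|_\var$ on $\mathcal P$ and a constant $C$ depending only on $d$ such that, for $h\in\mathcal P$ and $n\geq2$,
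\[
\|h\|_\infty\leq\|h\|_\var\leq C\sum_j\alpha_j(h)\qquad\text{and}\qquad\kappa_n(\mathcal P,\|\cdot\|_\var)\leq C\ln n .
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:var}}
Averaging over centered cubes of side length $2^{-j}$ is the Fourier multiplier $\prod_{i=1}^d\sin(\pi2^{-j}\xi_i)/(\pi2^{-j}\xi_i)$, which takes values in $[(2/\pi)^d,1]$ on $\Lambda_j$. Let $\tilde h_j$ be obtained from $\Delta_jh$ by dividing by this multiplier. Let $\mathcal D_j$ be the partition of $[0,1)^d$ into dyadic cubes $Q$ of side length $2^{-j}$, with centers $x_Q$. For $z\in\T^d$ put
\[
\varphi_z:=\sum_j\sum_{Q\in\mathcal D_j}\tilde h_j(x_Q+z)\,\mathbf 1_Q .
\]
Substituting $u=x_Q+z$ in each term shows that $\int_{\T^d}\varphi_z(t-z)\,dz=h(t)$.

Assign to the cubes $Q\in\mathcal D_j$ bijectively the $2^d$-adic intervals $I_Q\subset[0,1)$ of length $2^{-jd}$, in such a way that inclusions between the levels are preserved. Let $f_z\in\mathcal S$ arise from $\varphi_z$ by replacing each $\mathbf 1_Q$ by $\mathbf 1_{I_Q}$. Then $f_z$ is linear in $h$ and continuous in $z$, and $\|f_z\|_\infty=\|\varphi_z\|_\infty$. We define
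\[
\|h\|_\var^2:=\int_{\T^d}\|f_z\|_v^2\,dz .
\]
Lemma \ref{lem:PX} gives $\|h\|_\infty\leq\|h\|_\var$ and the bound for $\kappa_n$. Finally, the elements of $\Lambda_j$ are distinct modulo $2^j$, so the discrete Parseval identity yields
\[
\sum_{Q\in\mathcal D_j}\tilde h_j(x_Q+z)^2=2^{jd}\|\tilde h_j\|_{L_2}^2\leq C\alpha_j(h)^2 .
\]
By Lemma \ref{lem:PX} and the triangle inequality, $\|f_z\|_v\leq C\sum_j\alpha_j(h)$.
\end{proofof}

\subsection{A Sequence Norm}

The second ingredient shows that the iteration in the proof of Proposition \ref{prop:lower} stays bounded when $c>1$, however the blocks are grouped. We call a norm $\rho$ on the finitely supported sequences \emph{monotone} if $|z|\leq|z'|$ implies $\rho(z)\leq\rho(z')$. Given a function $\psi$ and a positive sequence $y$, we consider the following conditions:
\begin{align}
&\rho\text{ is monotone and }\rho\geq\|\cdot\|_\infty,\label{eq:r1}\\
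&\sum_{i=1}^n\rho(z^i)\leq\psi(n)\,\rho\Bigl(\sum_{i=1}^nz^i\Bigr)\quad\text{for all large $n$ and all }z^1,\dots,z^n\geq0,\label{eq:r2}\\
&\sup_N\rho(y\mathbf 1_{[1,N]})<\infty .\label{eq:r3}
\end{align}
Conditions \eqref{eq:r1} and \eqref{eq:r2} are enforced by the usual recursive construction, compare \cite{Sch,ADKM}. The work lies in \eqref{eq:r3}.

\begin{lemma}\label{lem:rho}
Let $c>1$, $\psi:=c^2\Phi^2$, and $y_k:=\ln(k+2)/(k+2)$ for $k\geq1$. Then there is a norm $\rho$ satisfying \eqref{eq:r1}--\eqref{eq:r3}.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:rho}}
Choose an integer $n_*\geq\exp(\mathrm e^{\mathrm e})$ such that $\sum_{k\leq n}y_k\leq\ln^2n$ for $n\geq n_*$ and
\[
\theta:=\Bigl(\psi(n_*)^{-1/2}+\bigl(c^{-2}+2/\ln n_*\bigr)^{1/2}\Bigr)^2<1 .
\]
Let $\mathcal F_0$ be the set of standard unit vectors, let $\vee$ be the coordinatewise maximum, and put
\[
\mathcal F_{r+1}:=\mathcal F_0\cup\bigl\{\psi(n)^{-1}(\varphi_1\vee\dots\vee\varphi_n):n\geq n_*,\ \varphi_1,\dots,\varphi_n\in\mathcal F_r\bigr\},
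\]
where repetitions are allowed. These sets increase with $r$, and their elements have entries in $[0,1]$. We define $\rho(z):=\sup\{\langle\varphi,|z|\rangle:\varphi\in\bigcup_r\mathcal F_r\}$. Then \eqref{eq:r1} is clear, and \eqref{eq:r2} follows for $n\geq n_*$ from $\sum_i\langle\varphi_i,z^i\rangle\leq\langle\bigvee_i\varphi_i,\sum_iz^i\rangle$.

To obtain \eqref{eq:r3}, it suffices to show by induction on $r$ that $C_0:=1/(1-\theta)$ satisfies
\begin{equation}\label{eq:ind}
\langle\varphi_1\vee\dots\vee\varphi_n,y\rangle\leq C_0\ln^2n,\qquad n\geq n_*,\quad\varphi_1,\dots,\varphi_n\in\mathcal F_r .
\end{equation}
Since $y$ is decreasing, the unit vectors among the $\varphi_i$ contribute at most $\ln^2n$. This settles $r=0$. For the step from $r$ to $r+1$, write the remaining functionals as $\varphi_i=\chi_i/\psi(n_i)$, $i=1,\dots,m$. Here $1\leq m\leq n$, $n_*\leq n_1\leq\dots\leq n_m$, and $\chi_i$ is a maximum of $n_i$ elements of $\mathcal F_r$. Put $\beta_i:=1/\psi(n_i)-1/\psi(n_{i+1})\geq0$ for $i<m$ and $\beta_m:=1/\psi(n_m)$. Since $\varphi_l=\sum_{i\geq l}\beta_i\chi_l$, we have
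\[
\varphi_1\vee\dots\vee\varphi_m\leq\sum_{i=1}^m\beta_i\,(\chi_1\vee\dots\vee\chi_i).
\]
The $i$-th maximum on the right involves at most $nn_i$ elements of $\mathcal F_r$. The induction hypothesis thus gives
\begin{equation}\label{eq:step}
\langle\varphi_1\vee\dots\vee\varphi_m,y\rangle\leq C_0\sum_i\beta_i(\ln n+\ln n_i)^2 .
\end{equation}

We next estimate $\sum_i\beta_i\ln^2n_i$. Put $u_i:=\ln\ln n_i\geq\mathrm e$ and $\ell(u):=(\ln u)/u$, which is decreasing on $[\mathrm e,\infty)$. Then $1/\psi(n_i)=c^{-2}\mathrm e^{-2u_i}\ell(u_i)$, and hence $\beta_i\ln^2n_i\leq\ell(u_i)$. So the indices with $u_i>n$ contribute at most $n\ell(n)=\ln n$. The last index with $u_i\leq n$, if there is one, contributes at most $1$. Every other index has $u_{i+1}\leq n$ and satisfies
\[
\beta_i\ln^2n_i=c^{-2}\int_{u_i}^{u_{i+1}}\mathrm e^{2u_i-2u}\bigl(2\ell(u)-\ell'(u)\bigr)\,du\leq c^{-2}\int_{u_i}^{u_{i+1}}\bigl(2\ell(u)-\ell'(u)\bigr)\,du .
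\]
As $\int_{\mathrm e}^n(2\ell-\ell')\,du=\ln^2n-1+1/\mathrm e-\ell(n)\leq\ln^2n$, we conclude that
\[
\sum_i\beta_i\ln^2n_i\leq c^{-2}\ln^2n+\ln n+1\leq\bigl(c^{-2}+2/\ln n_*\bigr)\ln^2n .
\]
Moreover, $\sum_i\beta_i\leq1/\psi(n_*)$. By Minkowski's inequality, the right-hand side of \eqref{eq:step} is therefore at most $\theta C_0\ln^2n$. Adding the contribution of the unit vectors gives $(1+\theta C_0)\ln^2n=C_0\ln^2n$, which is \eqref{eq:ind}.
\end{proofof}

\subsection{Proof of the Upper Bounds in Theorem \ref{thm:main}}

We now combine the two ingredients. For $n\geq2$ we write $K(n):=\lceil\log_2(6\ln n)\rceil$.

\begin{proposition}\label{prop:construction}
Let $\rho$, $\psi$, and $y$ satisfy \eqref{eq:r1}--\eqref{eq:r3}, and assume that $\psi(n)/n\to0$. Then there is a $d$-admissible norm on $\mathcal P$ such that, for all large $n$,
\[
\kappa_n(\mathcal P)\leq\sqrt{\psi(n)}+C\ln n+C\sum_{k\leq K(n)}2^ky_k^{-1/2},
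\]
where $C$ depends only on $d$.
\end{proposition}

\begin{proofof}{Proposition \ref{prop:construction}}
Define $p_j\in[2,4]$ by $1/2-1/p_j=\eta_j:=\min\{1/4,\,3(\ln j)/j\}$. For $h\in\mathcal P$ and $k\geq1$ put
\[
z_k(h):=y_k2^{-k}\sum_{2^{k-1}\leq j<2^k}\alpha_j(h)^2
\]
and
\[
\|h\|_\rho^2:=\rho\bigl(z(h)\bigr),\qquad\|h\|_\bes^2:=\sum_jj^2\,2^{2jd/p_j}\|\Delta_jh\|_{L_{p_j}}^2 .
\]
Each $z_k$ is a non-negative quadratic form, so $z(h+h')\leq z(h)/t+z(h')/(1-t)$ for $0<t<1$. Applying $\rho$ and optimizing over $t$ shows that $\|\cdot\|_\rho$ is a norm. We define
\[
\|h\|^2:=\inf\bigl\{\|f\|_\var^2+\|u\|_\bes^2+\|u\|_\rho^2:\ f,u\in\mathcal P,\ h=f+u\bigr\}.
\]

\emph{Admissibility.} By \eqref{eq:nik} and the Cauchy--Schwarz inequality we have $\|u\|_\infty\leq C\|u\|_\bes$. Together with Lemma \ref{lem:var} this gives $\|h\|_\infty\leq C\|h\|$. It now suffices to check the condition on the $G_j$ for $\|\cdot\|_\bes$ and $\|\cdot\|_\rho$. For large $j$, \eqref{eq:Gj} with $s=d$ gives
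\[
\E\|G_j\|_\bes^2\leq Cj^2\,2^{-2jd\eta_j}=Cj^{2-6d\ln2}\leq Cj^{-2},
\]
which settles the first norm.

For the second norm, note that $\alpha_j(G_j)^2\leq C\zeta_j$, where $\zeta_j$ is the mean of the squares of $|\Lambda_j|$ independent standard normal variables. Since $\E|\zeta_j-1|\leq(2/|\Lambda_j|)^{1/2}$ is summable, $\zeta:=\sup_j\zeta_j$ is integrable. For $l\geq2^N$ we have
\[
\Bigl\|\sum_{l<j\leq l'}G_j\Bigr\|_\rho^2\leq C\zeta\,\sup_{N'>N}\rho(y\mathbf 1_{(N,N']}).
\]
The supremum tends to zero as $N\to\infty$. Otherwise there would be a $\delta>0$ and infinitely many disjoint finite intervals $I$ with $\rho(y\mathbf 1_I)\geq\delta$. Then \eqref{eq:r2} would give $n\delta\leq\psi(n)\sup_N\rho(y\mathbf 1_{[1,N]})$ for all large $n$, contradicting \eqref{eq:r3} and $\psi(n)/n\to0$.

\emph{The estimate for $\kappa_n$.} Let $A$ be a contraction and $h=f+u$ with $f,u\in\mathcal P^n$. Put $K:=K(n)$, $u':=\sum_{j<2^K}\Delta_ju$, and $u'':=u-u'$. We move the low frequencies of $Au$ into the variation part, that is, we use the decomposition $Ah=(Af+Au')+Au''$. It gives
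\begin{equation}\label{eq:four}
\|Ah\|\leq\|Af\|_\var+\|Au'\|_\var+\|Au''\|_\bes+\|Au''\|_\rho .
\end{equation}
The first term is at most $C\ln n\,\|f\|_\var$ by Lemma \ref{lem:var}.

Since $z_k$ is a non-negative quadratic form and $\rho\geq\|\cdot\|_\infty$, we have
\begin{equation}\label{eq:quad}
\sum_iz_k\bigl((Au)_i\bigr)\leq\sum_iz_k(u_i)\leq\|u\|_\rho^2 .
\end{equation}
Lemma \ref{lem:var} and the Cauchy--Schwarz inequality give $\|\cdot\|_\var\leq C\sum_k2^ky_k^{-1/2}z_k(\cdot)^{1/2}$ on $\mathcal P$. By Minkowski's inequality and \eqref{eq:quad}, the second term in \eqref{eq:four} thus satisfies
\[
\|Au'\|_\var\leq C\sum_{k\leq K}2^ky_k^{-1/2}\,\|u\|_\rho .
\]

For $j\geq2^K\geq6\ln n$ we have $\eta_j\ln n\leq\frac12\ln(6\ln n)$. Hence \eqref{eq:Lp} bounds the third term by $\sqrt{6\ln n}\,\|u\|_\bes$.

For the last term, \eqref{eq:r2}, \eqref{eq:quad}, and the triangle inequality for $\rho$ yield
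\[
\|Au''\|_\rho^2\leq\psi(n)\,\rho\Bigl(\sum_iz\bigl((Au)_i\bigr)\Bigr)\leq\psi(n)\,\rho\Bigl(\sum_iz(u_i)\Bigr)\leq\psi(n)\|u\|_\rho^2 .
\]
We insert these four estimates into \eqref{eq:four} and take the infimum over all decompositions $h=f+u$.
\end{proofof}

\begin{proofof}{\emph{ii)} and \emph{iii)} of Theorem \ref{thm:main}}
\emph{ii).} Take $\rho$, $\psi$, and $y$ from Lemma \ref{lem:rho} with $c:=1+\e/2$. Since $y$ is decreasing and $2^{K(n)}<12\ln n$, we have for large $n$
\[
\sum_{k\leq K(n)}2^ky_k^{-1/2}\leq2^{K(n)+1}y_{K(n)}^{-1/2}\leq C\,\Phi(n).
\]
Condition \eqref{eq:r3} also holds for $\Gamma^2y$, for every $\Gamma>0$. Proposition \ref{prop:construction}, applied to $\Gamma^2y$, gives a $d$-admissible norm with
\[
\limsup_{n\to\infty}\frac{\kappa_n(\mathcal P)}{\Phi(n)}\leq c+\frac C\Gamma ,
\]
where $C$ depends only on $d$. For large $\Gamma$ the right-hand side is at most $1+\e$, and Lemmas \ref{lem:transfer} and \ref{lem:kappa} give the assertion.

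\emph{iii).} Choose $2\leq n_1<n_2<\dots$ with $w_{n_m}\geq m^2$, and put $K_m:=K(8n_m)$. The sequence
\[
y_k:=\sum_{m:\,K_m\geq k}m^{-2}\,2^{k-K_m}
\]
is positive and summable. So Proposition \ref{prop:construction} applies with the $\ell_1$-norm as $\rho$ and $\psi:=1$. Moreover,
\[
\sum_{k\leq K_m}2^ky_k^{-1/2}\leq m\sum_{k\leq K_m}2^{(k+K_m)/2}\leq Cm\ln n_m .
\]
The space $E$ of Lemma \ref{lem:transfer} therefore satisfies $D_{n_m}(E)\leq9\kappa_{8n_m}(E)\leq Cm\ln n_m$ for large $m$. Hence $D_{n_m}(E)/(w_{n_m}\ln n_m)\leq C/m\to0$.
\end{proofof}

\subsection{Proofs for the Examples}

\begin{proofof}{Example \ref{ex:wiener}}
The three RKHSs consist of continuous functions and are essentially equivalent to $H^1([0,1])$, see the proofs of \cite[Examples 5.1--5.3]{St}. So Theorem \ref{thm:main} applies. The version $Y$ in its part \emph{ii)} has continuous paths and is thus indistinguishable from $X$.
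\end{proofof}

\begin{proofof}{Example \ref{ex:matern}}
Up to equivalent norms we have $H_X=H^{\alpha+d/2}(T)$, see the proof of \cite[Example 5.6]{St}. The three cases follow from Theorems \ref{thm:st}, \ref{thm:main}, and \ref{thm:sub}.
\end{proofof}

\end{document}
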